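# Assumption-Free Prediction Intervals for Scalable Subagging: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalable subagging estimator averages $q$ deep neural networks (DNN), each trained on a block of $b$ consecutive observations. Its prediction interval reuses the training sample, and has been justified under conditions on the regression function, the errors and the bias of the networks. We ask what coverage the block averaging guarantees by itself. For non-overlapping blocks, we consider the leave-one-block-out (CV+) version of the interval, which needs no further training. At nominal level $1-\delta$, general theory guarantees it a coverage of only about $1-2\delta$. We show that its coverage is at least $1-\delta-o(1)$ as $q\to\infty$, uniformly over all data distributions and all training algorithms, and also conditionally on the training sample. No boundedness, density or stability condition is imposed, and the interval is not inflated. When $b\ge\sqrt q$, the worst-case undercoverage is of order $q^{-1/3}$, up to a factor $\log^{3/2}q$. The proof carries the classical bound on halving lines from the plane to the discrete cube. The guarantee fails if consecutive blocks share even one observation. It also fails for ordinary subagging over all subsamples of size $b\gg\sqrt n$.

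## 1 Introduction

Training a DNN on a large sample is expensive. Wu and Politis (2024) reduce the cost with the scalable subsampling method of Politis (2021): they cut the sample into blocks, train one network per block and average the networks. They then form a prediction interval (PI) by adding quantiles of the fitted residuals to the averaged prediction. Their validity proof assumes a Hölder regression function, exact empirical risk minimization, rates for the bias and variance of the networks, and a bounded error density. Such conditions are hard to check for networks trained by stochastic gradient methods.

Distribution-free methods avoid these conditions, but the usual guarantees lose a factor of two when the training sample is reused. Cross-conformal prediction (Vovk, 2015), the jackknife+ and CV+ (Barber et al., 2021), and the jackknife+-after-bootstrap (Kim et al., 2020) have coverage at least $1-2\delta$, up to vanishing terms. Barber et al. (2021) show that the factor is needed for the jackknife+ with a general algorithm. Bian and Barber (2023) obtain a training-conditional bound for CV+ with large folds, again at level $2\delta$. A recent preprint (arXiv:2612.13491) recovers marginal coverage $1-\delta$ for the jackknife+ by changing the procedure to use a random threshold.

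For the unmodified procedures, the known way to remove the factor is algorithmic stability; see Barber et al. (2021), Amann et al. (2023) and Liang and Barber (2025). Averaging over subsamples makes any bounded learner stable (Soloff et al., 2024). However, stability is measured in the units of the response. One must therefore inflate the interval or impose a regularity condition on the response distribution, and the bounds deteriorate as the noise becomes small relative to the range of the learner. For the same reason, Liang et al. (2025) inflate the ranking operation in order to obtain stable rankings.

The block structure of scalable subsampling was introduced to save computation. We show that it also gives a guarantee that involves no scale. Our results are the following.

1. With non-overlapping blocks, the CV+ interval undercovers by at most a constant times $q^{-1/3}\log^{3/2}q+q^{-1/6}b^{-1/3}$, for every learner and every distribution.
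2. The exponent $1/3$ cannot be improved.
3. With any amount of overlap, the miscoverage can stay above $5\delta/4$. With all subsamples of size $b\gg\sqrt n$, it can approach $2\delta$.

To our knowledge, the first statement is new even without a rate.

Section 2 recalls the estimator and Section 3 defines the interval. Non-overlapping blocks are treated in Section 4 and overlapping subsamples in Section 5. Section 6 concludes, and Appendix A contains all proofs.

We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The symbol $|\cdot|$ denotes the size of a finite set or the length of a real interval. The letter $C$ denotes a universal constant whose value may change.

## 2 Scalable subagging DNN estimator

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, be the training sample, and let $Z_0=(X_0,Y_0)$ be a future observation. For a block size $b$ and an offset $h$, the blocks are
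$$B_j=(Z_{(j-1)h+1},\dots,Z_{(j-1)h+b}),\qquad j=1,\dots,q=\lfloor (n-b)/h\rfloor+1 .$$
We discard observations that lie in no block and let $n$ count the remaining ones. Thus, when $h\ge b$, the blocks are disjoint and $n=qb$. The subagging estimator is
$$\overline f(x)=\frac1q\sum_{j=1}^q\widehat f_j(x),$$
where $\widehat f_j$ is trained on $B_j$. Our setting is described by two conditions.

- **C1:** $Z_0,Z_1,\dots,Z_n$ are i.i.d.
- **C2:** $\widehat f_j(x)=\mathcal A(B_j,\omega_j,x)$, where $\mathcal A$ is a real-valued measurable map and the seeds $\omega_j$ are i.i.d. and independent of the observations.

We call $\mathcal A$ the learner. Condition C2 says only that the same procedure is run on every block. It allows any architecture, loss, initialization and optimizer, as well as tuning within the block. The optimizer need not converge, and the network may interpolate its block.

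## 3 Predictive inference with the training sample

Fix $\delta\in(0,1)$. Let $\overline f_{-i}$ be the average of those $\widehat f_j$ whose block does not contain observation $i$. The PI of Wu and Politis (2024) adds the $\delta/2$ and $1-\delta/2$ quantiles of the fitted residuals $Y_i-\overline f(X_i)$ to $\overline f(x)$. They mention predictive residuals as a possible improvement, and for this estimator a natural choice is $Y_i-\overline f_{-i}(X_i)$. Neither version is valid under C1 and C2 alone.

**Example 3.1.** Let $h=b$ and $Y\equiv0$, and let $X$ have a continuous distribution.

(a) Suppose that $\widehat f_j$ equals $1$ at the inputs in $B_j$ and $0$ elsewhere. Every fitted residual is $-1/q$. The PI at $X_0$ is then $\{-1/q\}$, and its coverage is zero.

(b) Suppose that $\widehat f_j\equiv\chi_j$, with $\chi_j$ i.i.d. Bernoulli$(\delta/4)$, and put $K=\sum_j\chi_j$. With probability tending to one as $q\to\infty$, we have $K>0$ and both quantiles of the predictive residuals equal $-K/(q-1)$. The PI is then $\{K/q-K/(q-1)\}$, which misses $0$.

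We therefore pair each predictive residual with the predictor that produced it. This is the signed CV+ construction of Barber et al. (2021), computed from the existing ensemble as in Kim et al. (2020).

**Algorithm 1** (leave-block-out PI at $x$).

| | |
|---|---|
| Step 1 | Train $\widehat f_1,\dots,\widehat f_q$. |
| Step 2 | For $i\in[n]$, compute $Y_i^*(x)=\overline f_{-i}(x)+Y_i-\overline f_{-i}(X_i)$. |
| Step 3 | Sort these values as $Y^*_{(1)}\le\dots\le Y^*_{(n)}$ and set $k=\lfloor(n+1)\delta/2\rfloor$. |
| Step 4 | Return $\mathrm{PI}(x)=[Y^*_{(k)},Y^*_{(n+1-k)}]$, or $\mathbb R$ if $k=0$. |

**Remark 3.1.** Suppose that $h\ge b$ and $|\widehat f_j|\le2M$, the bound used by Wu and Politis (2024). Then $|\overline f-\overline f_{-i}|\le4M/q$. Each endpoint in Algorithm 1 is thus within $8M/q$ of the endpoint built from the same order statistic of the fitted residuals. In their setting, the two intervals are asymptotically equivalent.

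Let $\mathcal D$ denote the training sample together with the seeds. We study the training-conditional miscoverage
$$\alpha(\mathcal D)=\mathbb P\big(Y_0\notin \mathrm{PI}(X_0)\mid\mathcal D\big).$$
Its expectation is the marginal miscoverage. We average over $X_0$ because informative coverage conditional on $X_0$ is impossible without assumptions (Lei and Wasserman, 2014).

## 4 Coverage with non-overlapping blocks

### 4.1 The worst-case rate

**Theorem 4.1.** *Assume C1, C2, $h\ge b$ and $q\ge2$. Then, for every $\delta\in(0,1)$,*
$$\mathbb E\big(\alpha(\mathcal D)-\delta\big)_+\le C\left\{\frac{\log^{3/2}q}{q^{1/3}}+\frac1{q^{1/6}\,b^{1/3}}\right\}.\tag{1}$$
*If the conditional distribution of $Y$ given $X$ has no atoms, the same bound holds for $\mathbb E|\alpha(\mathcal D)-\delta|$.*

The right side tends to zero whenever $q\to\infty$, even if $b=1$. Its first term is sharp apart from the logarithm.

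**Theorem 4.2.** *For every $\delta\in(0,1)$ there are $c_\delta>0$ and $q_\delta$ such that the following holds for all $q\ge q_\delta$ and $h\ge b\ge1$. There are a distribution with $d=1$, $\mathbb E(Y\mid X)=0$ and i.i.d. uniform errors, and a learner that returns ReLU networks bounded by $2$, for which*
$$\mathbb P\big(Y_0\notin\mathrm{PI}(X_0)\big)\ge\delta+c_\delta\,q^{-1/3}.$$

Consequently, for $b\ge\sqrt q$ and $q\ge q_\delta$,
$$c_\delta\,q^{-1/3}\ \le\ \sup\ \mathbb P\big(Y_0\notin\mathrm{PI}(X_0)\big)-\delta\ \le\ C\,q^{-1/3}\log^{3/2}q ,$$
where the supremum is over all distributions and learners. For $b=n^\beta$, this covers $1/3\le\beta<1$. The simulations of Wu and Politis (2024) use $\beta=0.7$.

**Remark 4.1.** One can also obtain marginal validity by reserving one block for split conformal calibration. That interval uses only $b$ residuals and depends on the block chosen. Theorem 4.1 concerns the interval in which every observation is used for both training and calibration.

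### 4.2 Stability of ranks

Coverage depends only on how residuals are ordered, so we work with ranks. To break ties, attach to each observation an independent mark $\tau$, uniform on $[0,1]$. The marks are used only in the analysis. Let $\mu$ be the law of a marked observation $z=(x,y,\tau)$.

For a real function $S$ of $(x,y)$, write $z'\prec_S z$ if $S(z')<S(z)$, or if $S(z')=S(z)$ and $\tau'<\tau$. Define
$$U_S(z)=\mu\{z':z'\prec_Sz\},\qquad V_{S,S'}(z)=\mu\{z':\text{exactly one of }z'\prec_Sz,\ z'\prec_{S'}z\text{ holds}\}.$$
For fixed $S$, the rank $U_S(Z_0)$ is uniform on $[0,1]$. Also, $|U_S-U_{S'}|\le V_{S,S'}$.

**Theorem 4.3.** *Let $W_1,\dots,W_q$, $q\ge2$, be i.i.d. jointly measurable random functions of $(x,y)$, independent of $Z_0\sim\mu$. Put*
$$S_j=\sum_{l\ne j}W_l,\qquad U=U_{S_q}(Z_0),\qquad V_j=V_{S_q,S_j}(Z_0),\qquad \overline V=\frac1{q-1}\sum_{j<q}V_j .$$
*Then:*

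*(i) $\mathbb EV_j\le(q-1)^{-1/2}$;*

*(ii) for every $u\in[0,1]$, $\ \mathbb P(|U-u|\le2\overline V)\le Cq^{-1/3}\log^{3/2}q$.*

Part (i) is the standard bound on the average sensitivity of a weighted majority; see Peres (2004). Combined with Markov's inequality, it gives only $q^{-1/4}$ in (ii). To do better, one must show that the changes of order cannot concentrate near the single level $u$.

For $N$ scores that vary linearly with one real parameter, this is the halving-line problem. There, only $O(N^{3/2})$ of the $O(N^2)$ crossings can occur at one level (Lovász, 1971), and Welzl (1986) bounds the total over several levels. Lemma A.1 is a version of this bound on the discrete cube.

Several ingredients of the proof are borrowed. We use the slope-rank potential from the planar problem; see Agarwal et al. (1998). The planar argument uses the fact that two lines cross at most once, which has no adequate counterpart on the cube. We replace it with the matrix Khintchine inequality applied to matchings, a device familiar from lower bounds for locally decodable codes. Lemma A.3 groups the summands as in Peres (2004).

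## 5 Coverage with overlapping subsamples

For a bounded learner, $\overline f-\overline f_{-i}=O(b/n)$ whether or not the blocks overlap. The usual notion of stability therefore does not distinguish the two cases, but their worst-case coverage differs. By *complete subagging* we mean the average over all $\binom nb$ subsamples (Bühlmann and Yu, 2002). Algorithm 1 applies to it without change.

**Theorem 5.1.** *Let $0<\delta\le1/2$ and $n\to\infty$. Let $X$ be uniform on $[0,1]^2$ and $Y\equiv0$.*

*(i) If $1\le h<b$ and $b/n\to0$, there are uniformly bounded learners for which*
$$\liminf\ \mathbb P\big(Y_0\notin\mathrm{PI}(X_0)\big)>5\delta/4 .$$

*(ii) For complete subagging with $b<n$ and $b/\sqrt n\to\infty$, and for every $\epsilon>0$, there are uniformly bounded, permutation-symmetric learners for which*
$$\liminf\ \mathbb P\big(Y_0\notin\mathrm{PI}(X_0)\big)\ge2\delta-\epsilon .$$

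Part (i) includes $h=b-1$. The shared observations let the block predictions telescope, so that removing a few blocks changes the sum by as much as its total fluctuation. Part (ii) adapts the parity idea behind the counterexamples of Barber et al. (2021) and Bian and Barber (2023).

**Remark 5.1.** Almost surely, no ties occur in these examples, and the learners do not use the responses. The conclusions therefore persist when $Y$ is normal with a sufficiently small variance depending on $n$.

## 6 Conclusions

Averaging over disjoint blocks gives the leave-block-out PI asymptotically nominal coverage, however the networks are trained. For $b\ge\sqrt q$, the worst-case loss is $q^{-1/3}$ up to a logarithmic factor. This gives a statistical reason to choose $h\ge b$ in scalable subsampling.

We have not optimized the constant in (1), and the bound is not numerically informative for a few dozen blocks. We also have not determined the exact power of the logarithm, or the exact rate when $b<\sqrt q$. The learner in Theorem 5.1(i) uses the order of the observations within a block, so the case of symmetric learners on overlapping blocks remains open.

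## Appendix A: Proofs

The proof of Theorem 4.1 uses Theorem 4.3, which is proved independently below.

### Proof of Theorem 4.1

Take $W_j(z)=y-\widehat f_j(x)$. These functions are i.i.d. because the blocks are disjoint. If observation $i$ lies in $B_j$, then $S_j(z)=(q-1)\{y-\overline f_{-i}(x)\}$. Hence $Y_i^*(X_0)-Y_0$ has the sign of $S_j(Z_i)-S_j(Z_0)$. Define
$$\widehat p_j=\frac1b\sum_{i\text{ in }B_j}\mathbf 1\{Z_i\prec_{S_j}Z_0\},\qquad U_j=U_{S_j}(Z_0),$$
and let $\widehat p$ and $\overline U$ be their averages over $j\in[q]$. Note that $U=U_q$ and $|\overline U-U|\le\overline V$.

Put $u=k/n$, so that $u\le1/2$ and $|u-\delta/2|\le1/n$. If $Y_0<Y^*_{(k)}$, then $n\widehat p<k$. If $Y_0>Y^*_{(n+1-k)}$, then $n\widehat p>n-k$. Thus
$$\{Y_0\notin\mathrm{PI}(X_0)\}\subset E:=\{\widehat p<u\}\cup\{\widehat p>1-u\}.\tag{2}$$
The two events agree whenever $Y_0\neq Y_i^*(X_0)$ for all $i$. This holds almost surely in the case without atoms.

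The event $E_0=\{U<u\}\cup\{U>1-u\}$ has probability $2u$ given $\mathcal D$. Both claims therefore follow from a bound of the form (1) on $\mathbb P(E\triangle E_0)$. On $E\triangle E_0$, we have $|U-v|\le|\widehat p-U|$ for some $v\in\{u,1-u\}$. Hence
$$|U-v|\le2\overline V\qquad\text{or}\qquad|U-v|\le2|\widehat p-\overline U|.\tag{3}$$
Theorem 4.3(ii) bounds the probability of the first alternative.

For the second, we use the replace-one covariance argument from the analysis of cross-validation; see Kale et al. (2011). Let $\xi_j=\widehat p_j-U_j$, and let $\mathcal B_j$ consist of block $j$, its marks and its seed. Given everything except $\mathcal B_j$, the variable $\xi_j$ has mean zero and variance at most $1/(4b)$.

For $l\ne j$, let $\xi_j^{(l)}$ be $\xi_j$ recomputed with an independent copy of $\mathcal B_l$. It does not depend on $\mathcal B_l$, whereas $\xi_l$ and $\xi_l^{(j)}$ have mean zero given everything except $\mathcal B_l$. The same holds with $j$ and $l$ exchanged. By Cauchy–Schwarz and symmetry,
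$$\mathbb E\,\xi_j\xi_l=\mathbb E\,(\xi_j-\xi_j^{(l)})(\xi_l-\xi_l^{(j)})\le\mathbb E\,(\xi_j-\xi_j^{(l)})^2\le\frac{\mathbb EV_1}{b}.$$
For the last step, condition on everything except $\mathcal B_j$. Then $\xi_j-\xi_j^{(l)}$ is the centered mean of $b$ i.i.d. variables in $\{-1,0,1\}$. Their conditional second moment has the same law as $V_1$.

Theorem 4.3(i) now gives
$$\mathbb E(\widehat p-\overline U)^2\le\frac1{4qb}+\frac1{b\sqrt{q-1}}\le\frac2{b\sqrt q}.$$
For any $t>0$, the second alternative in (3) thus has probability at most $4t+2/(t^2b\sqrt q)$. Take $t=(b\sqrt q)^{-1/3}$. $\square$

### Proof of Theorem 4.2

Set
$$u=\delta/2,\qquad a=\tfrac12\min(u,1-2u),\qquad \nu=\lceil q^{2/3}\rceil,\qquad\phi=\nu/q .$$
Let $p_-=\mathbb P\{\mathrm{Bin}(q-1,\phi)\le\nu-1\}$ and $p_0=\mathbb P\{\mathrm{Bin}(q-1,\phi)=\nu\}$. Stirling's formula gives $p_0\sim(2\pi\nu)^{-1/2}$. Hence, for large $q$,
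$$p_0\le\phi/2,\qquad(1-\phi)p_0\ge q^{-1/3}/3 .$$

*Construction.* The input $X$ has three types, with probabilities $a$, $a'=u-ap_-$ and $1-a-a'$. Note that $ap_-\le u/2$ and $a+a'\le1/2$. Choose $N_0+2$ disjoint closed intervals of equal length in $[-1,1]$, where $N_0=q(n+1)^2$. Type 1 is uniform on the union of the first $N_0$ intervals. Types 2 and 3 are uniform on the last two, respectively. Let $Y$ be independent of $X$ and uniform on $[-1/(8q),1/(8q)]$.

The seed of block $j$ assigns an independent Bernoulli$(\phi)$ value $\chi_j$ to each interval of type 1. Let $\widehat f_j$ equal $(\nu-\frac12)/(q-1)-\chi_j(x)$ on type 1, $0$ on type 2, and $-2$ on type 3. Interpolate linearly between the intervals and extend by constants outside them. The result is a ReLU network bounded by $2$. We have
$$S_j(z)=(q-1)y+\begin{cases}\sum_{l\ne j}\chi_l(x)-\nu+\frac12&\text{on type 1},\\ 0&\text{on type 2},\\ 2(q-1)&\text{on type 3}.\end{cases}$$
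Since $|(q-1)y|<1/8$, the first term affects the order of two points only when their second terms agree.

With probability at least $1-1/q$, no interval of type 1 contains two of $X_0,\dots,X_n$. At a cost of $1/q$ in probability, we may thus suppose that each observation carries its own independent vector $(\chi_1,\dots,\chi_q)$. The extended observations are then i.i.d., and each $S_j$ is a fixed function of an extended observation. The variable $S_j(Z_i)$ has a continuous distribution function $F$ that does not depend on $j$.

Given the extended $Z_0$, the variable $n\widehat p$ is a sum of $n$ independent indicators, and $\widehat p$ has mean
$$\overline F=\frac1q\sum_jF(S_j(Z_0)).$$
Let $t=\sqrt{\log q/q}$. Since $n\ge q$, Hoeffding's inequality gives $|\widehat p-\overline F|\le t$ outside an event of probability $2q^{-2}$. There are no ties, so (2) is an equality. Outside that event, the PI therefore misses whenever $\overline F<u-2t$ or $\overline F>1-u+2t$.

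*Type 1.* If $\sum_l\chi_l\le\nu-1$, then $\overline F\le ap_-\le u/2$. If $\sum_l\chi_l=\nu$, then $F(S_j(Z_0))\le u/2$ for the $\nu$ indices with $\chi_j=1$. For the other indices, $F(S_j(Z_0))\le u+ap_0$. In this case
$$\overline F\le u-\phi u/2+ap_0\le u-\phi u/4 .$$
For large $q$, both cases give $\overline F<u-2t$. Their total probability is $a\{p_-+(1-\phi)p_0\}$.

*Type 2.* Here $\overline F$ is uniform on $(ap_-,u)$. This type contributes at least $a'-2t$.

*Type 3.* Here $\overline F$ is uniform on $(a+a',1)$. This type contributes at least $u-2t$.

Adding up, the miscoverage is at least
$$\delta+a(1-\phi)p_0-4t-2q^{-2}-q^{-1}.$$
This exceeds $\delta+aq^{-1/3}/4$ once $q$ is larger than a constant depending only on $\delta$. $\square$

### Proof of Theorem 4.3

We need three lemmas.

**Lemma A.1.** *Let $N\ge2$ and $a_0,\dots,a_s:[N]\to\mathbb R$. For $\sigma\in\{-1,1\}^s$, order the items $z\in[N]$ by $a_0(z)+\sum_{l=1}^s\sigma_la_l(z)$, breaking ties by a fixed order. Let $R_\sigma(z)\in[N]$ be the position of $z$, counted from the bottom. Draw $\sigma$ uniformly and reverse one uniformly chosen coordinate. Let $F(z)$ be the number of items whose order relative to $z$ changes.*

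*(i) The order of any two given items changes with probability at most $s^{-1/2}$.*

*(ii) For every set $K$ of consecutive positions and every integer $D\ge1$,*
$$\mathbb E\sum_z\mathbf 1\{R_\sigma(z)\in K\}\min(F(z),D)\le4N^{3/2}\sqrt{L_N(|K|+2D)/s},$$
*where $L_N=\lceil\log_2N\rceil\sqrt{2\log(2N)}$.*

*Proof.* Let $\sigma^{l\pm}$ be $\sigma$ with its $l$-th coordinate set to $\pm1$. For every function $\psi$ and all real numbers $c_l$,
$$\mathbb E[\psi(\sigma^{l+})-\psi(\sigma^{l-})]=2\,\mathbb E[\sigma_l\psi(\sigma)],\qquad 2\,\mathbb E\Big(\sum_lc_l\sigma_l\Big)_+\le\Big(\sum_lc_l^2\Big)^{1/2}.\tag{4}$$
Let $\Gamma_\sigma(z,z')=\mathbf 1\{R_\sigma(z')<R_\sigma(z)\}$. This is nondecreasing in $\sigma_l$ if $a_l(z)\ge a_l(z')$, and nonincreasing otherwise. Let $c_l=\pm1$ accordingly. By (4), the probability in (i) equals
$$\frac2s\,\mathbb E\Big[\Gamma_\sigma(z,z')\sum_lc_l\sigma_l\Big]\le s^{-1/2}.$$

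For (ii), choose a bijection $\rho_l:[N]\to[N]$ that ranks the values $a_l(z)$ increasingly. For each edge of the cube, fix a shortest sequence of adjacent swaps that turns the order at $\sigma^{l-}$ into the order at $\sigma^{l+}$. Each pair whose order changes is swapped exactly once, and no other pair is swapped.

If $z$ overtakes $z'$ in this sequence, then $a_l(z)>a_l(z')$. We call $\rho_l(z)-\rho_l(z')\ge1$ the *gap* of the swap. Its *level* is $r$ if it exchanges positions $r$ and $r+1$. Define
$$H(r,t)=\sum_{l=1}^s\mathbb E\,\#\{\text{swaps of level $r$ and gap $t$ on the edge from }\sigma^{l-}\text{ to }\sigma^{l+}\}.$$

*A bound for each level.* Consider the potential $\sum_z\rho_l(z)\mathbf 1\{R_\sigma(z)>r\}$. Along an edge in direction $l$, a swap of level $r$ increases it by its gap. Other swaps leave it unchanged. By (4),
$$\sum_tt\,H(r,t)=2\sum_z\mathbb E\Big[\mathbf 1\{R_\sigma(z)>r\}\sum_l\sigma_l\rho_l(z)\Big]\le N^2\sqrt s.\tag{5}$$

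*A bound for each gap.* Fix $t$, and let $P_l$ be the $N\times N$ matrix with entries $\mathbf 1\{\rho_l(z)-\rho_l(z')=t\}$. By monotonicity and (4),
$$\sum_rH(r,t)=2\,\mathbb E\Big\langle\sum_l\sigma_lP_l,\ \Gamma_\sigma\Big\rangle\le2\,\mathbb E\Big[\Big\|\sum_l\sigma_lP_l\Big\|_{\rm op}\|\Gamma_\sigma\|_*\Big].$$
Here $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|_*$ is the nuclear norm.

The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that
$$\mathbb E\Big\|\sum_l\sigma_lP_l\Big\|_{\rm op}\le\sqrt{2v\log(2N)},\qquad v=\max\Big\{\Big\|\sum_lP_lP_l^T\Big\|_{\rm op},\Big\|\sum_lP_l^TP_l\Big\|_{\rm op}\Big\}.$$
Each row and each column of $P_l$ contains at most one $1$, so $v\le s$.

Up to a permutation, $\Gamma_\sigma$ is the strictly triangular matrix of ones. Bisect the positions recursively. This writes $\Gamma_\sigma$ as a sum of all-ones rectangles $I\times I'$, one for each bisection. Such a rectangle has nuclear norm $\sqrt{|I||I'|}\le(|I|+|I'|)/2$. Each of the $\lceil\log_2N\rceil$ generations thus contributes at most $N/2$. It follows that
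$$\sum_rH(r,t)\le NL_N\sqrt s.\tag{6}$$

*Combining the bounds.* Let $K'$ be a nonempty set of levels. Use (6) for the gaps $t\le T$ and (5) for the larger gaps, with $T=\sqrt{N|K'|/L_N}$. This gives
$$\sum_{r\in K'}\sum_tH(r,t)\le TNL_N\sqrt s+\frac{|K'|N^2\sqrt s}T=2N^{3/2}\sqrt{sL_N|K'|}.\tag{7}$$

Finally, read the swaps on the chosen edge starting from its endpoint $\sigma$. Item $z$ takes part in $F(z)$ swaps and moves one position in each. If $R_\sigma(z)\in K$, its first $\min(F(z),D)$ swaps have levels between $\min K-D$ and $\max K+D-1$. There are at most $|K|+2D$ such levels. Each swap involves two items, so the left side of (ii) is at most $2/s$ times the left side of (7) for this set of levels. $\square$

**Lemma A.2.** *Let $A_0,A_1,\dots,A_s,A_1'$ be independent random functions, independent of $Z_0$, and suppose that all except $A_0$ have the same law. Put $S=\sum_{l=0}^sA_l$, $S'=S-A_1+A_1'$ and $V=V_{S,S'}(Z_0)$. Then $\mathbb EV\le s^{-1/2}$. Moreover, for every interval $J$ and every $\Delta\in(0,1]$,*
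$$\mathbb P\big(U_S(Z_0)\in J,\ V\ge\Delta\big)\le C\Big(1+\frac{|J|}\Delta\Big)\frac{\log^{3/4}(e/\Delta)}{\sqrt{s\Delta}}.$$

*Proof.* Draw $N$ independent points from $\mu$, the first of which plays the role of $Z_0$. Draw i.i.d. copies $A_l^+,A_l^-$ of $A_1$ for $l\in[s]$. On the $N$ points, define
$$a_0=A_0+\sum_l\frac{A_l^++A_l^-}2,\qquad a_l=\frac{A_l^+-A_l^-}2 .$$
The scores in Lemma A.1, before and after the reversal, have the joint law of $(S,S')$ on these points. We apply that lemma conditionally on the points and the functions, breaking ties by the marks. Part (i) with $N=2$ gives $\mathbb EV\le s^{-1/2}$.

For the second claim, we may assume $|J|\le\Delta$ by subdividing $J$. Take
$$N-1=\lceil4/\Delta^2\rceil,\qquad D=\lceil\Delta(N-1)/2\rceil .$$
Let $K$ consist of the positions $r$ for which $(r-1)/(N-1)$ is within $\Delta/2$ of $J$. Then $|K|+2D\le4\Delta N$ and $D\ge\Delta N/4$.

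Given $S$, $S'$ and the first point, the variables $R_\sigma(1)-1$ and $F(1)$ are binomial with $N-1$ trials. Their success probabilities are $U_S(Z_0)$ and $V$. By Chebyshev's inequality, each of the two proportions is within $\Delta/2$ of its mean with probability at least $3/4$. Hence, by exchangeability of the points and Lemma A.1(ii),
$$\mathbb P\big(U_S(Z_0)\in J,V\ge\Delta\big)\le2\,\mathbb P\big(R_\sigma(1)\in K,F(1)\ge D\big)\le\frac{8N^{3/2}\sqrt{4\Delta NL_N/s}}{ND}\le64\sqrt{\frac{L_N}{s\Delta}} .$$
It remains to note that $L_N\le C\log^{3/2}(e/\Delta)$. $\square$

The next lemma handles the case in which a small fraction of the blocks each cause many changes of order. We use the notation of Theorem 4.3 and put $m=q-1$.

**Lemma A.3.** *Let $\phi,\Delta\in(0,1]$ with $\phi m\ge2$, and let $\mathcal J=\{j\in[m]:V_j\ge\Delta\}$. For every interval $J$,*
$$\mathbb P\big(U\in J,\ |\mathcal J|\ge\phi m\big)\le C\Big(1+\frac{|J|}\Delta\Big)\frac{\log^{3/4}(e/\Delta)}{\sqrt{\phi\Delta m}}+\frac{4e^{-\phi m/32}}{\phi\Delta}.$$

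*Proof.* Let $g=\lceil1/\phi\rceil\le m$ and $s=\lfloor m/g\rfloor\ge\phi m/4$. Independently of everything else, draw a uniform $g$-subset $G$ of $[m]$ and new copies $W_1',\dots,W_{g-1}'$ of $W_1$. Put
$$S'=S_q-\sum_{l\in G}W_l+W_q+\sum_{r=1}^{g-1}W_r',\qquad V'=V_{S_q,S'}(Z_0).$$
Given $G$, divide $[m]$ into $G$, another $s-1$ groups of size $g$, and a remainder. This shows that Lemma A.2 applies to $(S_q,S')$. We will show that $|\mathcal J|\ge\phi m$ usually forces $V'\ge\Delta/16$ with conditional probability bounded below. The conditioning is on the $\sigma$-field $\mathcal G$ generated by $Z_0,W_1,\dots,W_q$.

*Step 1: the other replacements have either sign.* For $j\in[m]$, let $G_j$ be an independent uniform $(g-1)$-subset of $[m]\setminus\{j\}$. Define
$$T_j=\sum_{r=1}^{g-1}W_r'-\sum_{l\in G_j}W_l,\qquad \pi_j^\pm(z')=\mathbb P\big(\pm\{T_j(Z_0)-T_j(z')\}\ge0\mid\mathcal G\big).$$
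If $g=1$, then $\pi_j^\pm=1$. Otherwise, fix $Z_0$ and $z'$. Then $\pi_j^\pm(z')$ is a U-statistic of order $g-1$ in $m-1$ i.i.d. variables, with a kernel taking values in $[0,1]$. Its mean is at least $1/2$, because $T_j(Z_0)-T_j(z')$ has a symmetric distribution.

By Hoeffding (1963, Section 5a), such a statistic falls below its mean by $t$ or more with probability at most $\exp\{-2\lfloor(m-1)/(g-1)\rfloor t^2\}$. For $t=1/4$, this is at most $e^{-s/8}$. Let
$$\gamma_j=\mu\{z':\min(\pi_j^+(z'),\pi_j^-(z'))<1/4\},\qquad\gamma=\frac1m\sum_{j=1}^m\gamma_j .$$
Then $\mathbb E\gamma\le2e^{-\phi m/32}$, and Markov's inequality gives
$$\mathbb P(\gamma>\phi\Delta/2)\le\frac{4e^{-\phi m/32}}{\phi\Delta}.\tag{8}$$

*Step 2: a group containing an element of $\mathcal J$.* Condition on $\mathcal G$, and suppose that $|\mathcal J|\ge\phi m$ and $\gamma\le\phi\Delta/2$. Then the average of $\gamma_j$ over $\mathcal J$ is at most $\Delta/2$.

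Let $Q$ be the law under which $j$ is uniform on $\mathcal J$, $G=G_j\cup\{j\}$, and the $W_r'$ are drawn as before. Under $Q$, we have $S'=S_j+T_j$.

Let $\mathcal F_j$ be the set of $z'$ whose order relative to $Z_0$ differs between $S_q$ and $S_j$. Its measure is $V_j\ge\Delta$. For each $z'$, one of the two weak signs of $T_j(Z_0)-T_j(z')$ ensures that $S'$ orders the pair as $S_j$ does. Consider
$$\widetilde V=\frac\Delta{V_j}\,\mu\{z'\in\mathcal F_j:\ S'\text{ and }S_j\text{ order }z',Z_0\text{ in the same way}\}.$$
Then $\widetilde V\le\min(\Delta,V')$, and
$$\mathbb E_Q(\widetilde V\mid j)\ge\frac\Delta{V_j}\cdot\frac{V_j-\gamma_j}4\ge\frac{\Delta-\gamma_j}4 .$$
Therefore $\mathbb E_Q\widetilde V\ge\Delta/8$. Since $\widetilde V\le\Delta$, this implies $Q(V'\ge\Delta/16)\ge1/16$.

*Step 3: return to a uniform group.* The law of $G$ under $Q$ has density $|G\cap\mathcal J|/\lambda$ with respect to the uniform law, where $\lambda=g|\mathcal J|/m\ge1$. Under the uniform law, $|G\cap\mathcal J|$ is hypergeometric, with mean $\lambda$ and variance at most $\lambda$. The density thus has second moment at most $2$. By Cauchy–Schwarz,
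$$\mathbb P(V'\ge\Delta/16\mid\mathcal G)\ge\tfrac12\,Q(V'\ge\Delta/16)^2\ge\tfrac1{512}.$$
Since $U$ is $\mathcal G$-measurable,
$$\mathbb P\big(U\in J,\ |\mathcal J|\ge\phi m,\ \gamma\le\phi\Delta/2\big)\le512\,\mathbb P\big(U\in J,\ V'\ge\Delta/16\big).$$
Lemma A.2 and (8) finish the proof. $\square$

*Completion of the proof of Theorem 4.3.* Since $S_j=S_q-W_j+W_q$, part (i) is the first claim of Lemma A.2 with $s=m$.

For (ii), we may assume that $q$ exceeds a universal constant. Put $\ell=\lceil\log_2q\rceil$ and $\eta=\ell^{3/2}q^{-1/3}$. The event $|U-u|\le4\eta$ has probability at most $8\eta$. The rest of the event in (ii) is covered by the events
$$E_w=\{|U-u|\le8w,\ \overline V\ge2w\},\qquad w\in\{\eta,2\eta,4\eta,\dots\},\quad w\le1/4 .$$

Fix such a $w$, and let $\Delta$ range over those of $w,2w,4w,\dots$ that do not exceed $1$. There are at most $\ell$ such values, and
$$V_j\le w+\sum_\Delta\Delta\,\mathbf 1\{V_j\ge\Delta\}.$$
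On $E_w$, there is thus a $\Delta$ such that $V_j\ge\Delta$ for at least a fraction $\phi=w/(\ell\Delta)$ of the indices $j\in[m]$. Here $\phi\le1$ and $\phi m\ge q^{2/3}/2$.

Apply Lemma A.3 with $J=[u-8w,u+8w]$, whose length is at most $16\Delta$. Since $\phi\Delta=w/\ell$ and $\log(e/\Delta)\le C\ell$, summing over $\Delta$ gives
$$\mathbb P(E_w)\le C\ell^{9/4}(wq)^{-1/2}+4\ell\,q^{1/3}e^{-q^{2/3}/64}.$$
Now sum over the at most $\ell$ values of $w$. The first terms form a geometric series with sum at most $C\ell^{9/4}(\eta q)^{-1/2}=C\eta$. The second terms also add up to at most $C\eta$. $\square$

### Proof of Theorem 5.1

Fix $0<\lambda<\delta$. Let $\theta(B)\in[-\frac12,\frac12]$ be a function of the second coordinates of the inputs in a subsample $B$. The learner returns
$$\widehat f(x)=\begin{cases}1-\theta(B)x_1,&x_1\le\lambda,\\ -x_1,&\lambda<x_1<1-\lambda,\\ -2-\theta(B)x_1,&x_1\ge1-\lambda .\end{cases}$$
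Then $\overline f_{-i}$ has the same form, with $\theta(B)$ replaced by its average $\theta_{-i}$ over the subsamples that omit observation $i$. In both constructions below, $\theta_{-i}\neq0$ almost surely, so there are no ties. Put
$$\widehat p=\frac1n\#\{i:Y_i^*(X_0)<Y_0\}.$$
The PI misses exactly when $\widehat p<k/n$ or $\widehat p>1-k/n$.

The residual $-\overline f_{-i}(x)$ is smallest on the first region and largest on the third. Within each of these two regions, it increases or decreases with $x_1$ according to the sign of $\theta_{-i}$. Let $\pi_n$ be the fraction of indices $i$ with $\theta_{-i}>0$.

Condition on $X_0$ and on all second coordinates. Then $\widehat p$ is a mean of $n$ independent indicators. If $X_{0,1}=v\le\lambda$, its conditional expectation is
$$\pi_nv+(1-\pi_n)(\lambda-v)=\frac\lambda2\Big\{1+(2\pi_n-1)\Big(\frac{2v}\lambda-1\Big)\Big\}.$$
If $X_{0,1}=1-v$ with $v\le\lambda$, the same expression is the conditional expectation of $1-\widehat p$. Hence, if $\pi_n$ converges in distribution to $\pi$, the portmanteau theorem gives
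$$\liminf\ \mathbb P\big(Y_0\notin\mathrm{PI}(X_0)\big)\ge2\lambda\,\mathbb P\{(2\pi-1)\xi<\delta/\lambda-1\},\tag{9}$$
where $\xi$ is uniform on $[-1,1]$ and independent of $\pi$.

*(i)* Let $\zeta_j$ be the second coordinate of $X_{(j-1)h+1}$, for $j\in[q+1]$. Since $h<b$, the block $B_j$ contains $\zeta_j$ and $\zeta_{j+1}$, in positions $1$ and $h+1$. Take $\theta(B_j)=(\zeta_{j+1}-\zeta_j)/2$.

Consider an observation $i$ outside $B_1$ and $B_q$; this excludes at most $2b$ indices. It belongs to consecutive blocks $j_1,\dots,j_2$ with $1<j_1\le j_2<q$. By telescoping,
$$\theta_{-i}>0\iff\zeta_{j_2+1}-\zeta_{j_1}<\zeta_{q+1}-\zeta_1 .$$
Let $\Psi$ be the distribution function of $\zeta_2-\zeta_1$. Given $\zeta_1$ and $\zeta_{q+1}$, each of these events has probability $\Psi(\zeta_{q+1}-\zeta_1)$. Each shares an unconditioned variable with at most $4h$ others, because any value of $j_1$ or $j_2$ is taken by at most $h$ of these indices.

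Since $h<b=o(n)$, Chebyshev's inequality gives $\pi_n-\Psi(\zeta_{q+1}-\zeta_1)\to0$ in probability. Thus $\pi$ is uniform on $[0,1]$.

For $t\in(0,1)$, the product of two independent uniform variables on $[-1,1]$ is below $t$ with probability $\{1+t+t\log(1/t)\}/2$. With $\lambda=4\delta/5$, the right side of (9) therefore equals
$$\Big(1+\frac{\log4}5\Big)\delta>\frac{5\delta}4 .$$

*(ii)* Let $\chi_i=\mathbf 1\{X_{i,2}>1/2\}$ and $K=\sum_{i=1}^n\chi_i$, and let $K_B$ be the corresponding sum over a subsample $B$. Put $k_0=\lfloor(n-b)/2\rfloor$, and define the coefficients $c_r$ by
$$P(x)=\prod_{r=1}^b\Big(x-k_0-r+\frac12\Big)=\sum_{r=0}^bc_r\binom xr .$$
Take
$$\theta(B)=c\sum_{r=0}^bc_r\binom{K_B}r\binom{n-1}r\Big/\binom br ,$$
where $c>0$ is small enough that $|\theta|\le1/2$. This learner is permutation-symmetric.

The average of $\binom{K_B}r$ over the subsamples that omit observation $i$ is $\binom{K-\chi_i}r\binom br/\binom{n-1}r$. Hence $\theta_{-i}=cP(K-\chi_i)$, which is never zero.

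Since $b/\sqrt n\to\infty$, we have $k_0<K\le k_0+b$ with probability tending to one. On this event, $P(K)$ and $P(K-1)$ have opposite signs, so $\pi_n$ equals $K/n$ or $1-K/n$. Thus $\pi=1/2$, and the right side of (9) equals $2\lambda$. Choose $\lambda\ge\delta-\epsilon/2$. $\square$
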